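Claude

*Autonomous unpublished manuscript*

Brief Paper

# Which Kuhn–Tucker Point? Slow Dynamics of Projection SPSA on Analytic Problems

**Key Words**—Optimization; stochastic approximation; SPSA; constraints; Lagrange multipliers; implicit bias.

**Abstract**—The projection SPSA algorithm keeps its measurements feasible by estimating the gradient at a point pulled slightly inside the constraint set. This paper shows that the pull can decide which Kuhn–Tucker points are approached. We assume real analytic data, linearly independent active constraints, noise with bounded fourth moments, and gains in a range containing the customary ones. At each Kuhn–Tucker point, either the active constraints are affine and form no obtuse angle, or strict complementarity holds. We derive the differential equation that governs the iterate on the Kuhn–Tucker set, which may be singular. On a box or the standard simplex it is the gradient flow of the sum of the Lagrange multipliers, and almost surely every limit point is critical for that sum, in the stratified sense. An example with curved constraints shows that the iterate can instead circulate forever.

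## 1. *Introduction*

Simultaneous perturbation stochastic approximation (SPSA) minimizes a loss $L$ using two noisy measurements per iteration (Spall, 1992). Sadegh (1997) extended it to inequality constraints that the measurements themselves must respect; see Jia *et al.* (2023) for later constrained versions. His algorithm has two projections. One returns the iterate to the feasible set. The other maps the iterate into a smaller set, and serves only to centre the measurements. The second projection causes a gradient error of the order of the perturbation size $c_k$. Since this error vanishes, the theory of Kushner and Clark (1978) gives convergence to the set of Kuhn–Tucker points.

That set is often a continuum. For instance, when an amplitude or a duration sits at its lower bound zero, the parameters that go with it have no effect on the loss. We ask which points of the continuum the algorithm approaches. The vanishing error cannot be ignored here, because the customary step sizes $a_k$ have $\sum a_kc_k=\infty$.

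Under Assumptions 1–3 below, we find the motion on the Kuhn–Tucker set on the time scale $\sum a_kc_k$. On a box, the algorithm turns out to have a second objective, the sum of the Lagrange multipliers, although it never computes a multiplier. This holds for every analytic loss, without strict complementarity or any second-order condition. One consequence is that the algorithm almost surely abandons certain plateaus of local minima on which exact projected gradient descent stops.

Several lines of work are related. Tadić (2015), Dereich and Kassing (2021) and Qiu *et al.* (2023) prove convergence of stochastic gradient methods to a single point under Łojasiewicz conditions, without identifying the point. Tadić and Doucet (2017) bound the effect of a bias on the distance to the stationary set. Motion along a set of minimizers is described by Katzenberger (1991) and Li *et al.* (2022), who require a smooth manifold with a nondegenerate normal Hessian. Zhang *et al.* (2025) show that unconstrained two-point methods favour minima with small Hessian trace, with guarantees for convex losses; see also Bruno and Lim (2026). That is an effect of order $c_k^2$. Selection by an explicit vanishing penalty is classical for convex problems (Attouch and Cominetti, 1996), as is the interpretation of multipliers as the price of tightening constraints (Bonnans and Shapiro, 2000). The effect studied here is of order $c_k$, is created by the constraints, and is obtained on singular sets of stationary points.

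Section 2 states and proves the results. Section 3 applies them to a tubular reactor and to a problem with curved constraints. Section 4 lists what remains open.

## 2. *Projection SPSA algorithm and its motion on the Kuhn–Tucker set*

We write the constraints $q_i\le0$ through their slacks $s_i=-q_i$, and put
$$G(r)=\{\theta\in\mathbb R^p:\ s_i(\theta)\ge r,\ i=1,\dots,\ell\},\qquad G=G(0).$$
The problem is to minimize $L$ over $G$. Let $g=\nabla L$ and $I(\theta)=\{i:s_i(\theta)=0\}$. A *face* is the set of points of $G$ with a given active set $I(\theta)$. The letter $C$ denotes positive constants that may change from line to line.

*Assumption 1.* The set $G$ is non-empty and compact. The functions $L$ and $s_i$ are real analytic near $G$. At each $\theta\in G$ the vectors $\nabla s_i(\theta)$, $i\in I(\theta)$, are linearly independent.

Let $N(\theta)$ be the cone of vectors $\eta=-\sum_{i\in I(\theta)}\mu_i\nabla s_i(\theta)$ with $\mu_i\ge0$. Independence and compactness give $|\mu|\le C|\eta|$ and provide a uniformly inward direction at every boundary point. Taylor's formula then gives, for $\theta,y\in G$, $\eta\in N(\theta)$ and small $r$,
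$$\langle\eta,y-\theta\rangle\le C_0|\eta||y-\theta|^2,\qquad \operatorname{dist}(\theta,G(r))\le Cr.\tag{1}$$

Let $P$ and $P_k$ be measurable nearest-point maps onto $G$ and $G(r_k)$. The algorithm of Sadegh (1997) is
$$x_k=P_k(\theta_k),\qquad \hat g_{kj}=\frac{L(x_k+c_k\Delta_k)-L(x_k-c_k\Delta_k)+\epsilon_k}{2c_k\Delta_{kj}},\qquad \theta_{k+1}=P(\theta_k-a_k\hat g_k),$$
where $\theta_1\in G$ and $\epsilon_k$ is the difference of the two measurement errors. We take $r_k=\kappa c_k$, with the constants chosen so that $G(r_1)$ is non-empty and all measurements are feasible.

*Assumption 2.* The gains are $a_k=ak^{-\alpha}$ and $c_k=ck^{-\gamma}$, where $a,c,\gamma>0$ and
$$\alpha-\gamma>\tfrac12,\qquad \alpha+\gamma\le1,\qquad \alpha\ge4\gamma .$$
The vector $\Delta_k$ is independent of the past. Its components are independent and symmetric, with magnitudes between two positive constants. Given the past and $\Delta_k$, the variable $\epsilon_k$ has mean zero and a uniformly bounded fourth moment.

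The first inequality is the usual condition $\sum(a_k/c_k)^2<\infty$. The second says that $\sum a_kc_k=\infty$. The third follows from the first when $\gamma\le1/6$. The customary values $\alpha=0.602$, $\gamma=0.101$ satisfy all three.

Let $KT$ be the set of Kuhn–Tucker points. At $y\in KT$ we have $g(y)=\sum\lambda_i(y)\nabla s_i(y)$, with unique multipliers $\lambda_i(y)\ge0$ that vanish outside $I(y)$.

*Assumption 3.* At each $y\in KT$, at least one of the following holds:

(a) the active $s_i$ are affine, and $\langle\nabla s_i,\nabla s_j\rangle\le0$ for distinct active $i,j$;

(b) $\lambda_i(y)>0$ for every active $i$.

Condition (a) does not involve $L$. It holds everywhere on a box and on the standard simplex.

For $y\in G$, let $u(y)$ be the shortest vector with $\langle\nabla s_i(y),u\rangle\ge1$ for all $i\in I(y)$. This is the direction in which $P_k$ pulls.

We use two known facts about subanalytic sets. The first is the Łojasiewicz inequality of Bolte *et al.* (2007). Together with compactness, it shows that $V=L(KT)$ is finite and that, for some $\vartheta\in[\frac12,1)$,
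$$\operatorname{dist}(L(x),V)^\vartheta\le C\operatorname{dist}(0,g(x)+N(x)),\qquad x\in G.\tag{2}$$

The second is the existence of Thom stratifications (Hironaka, 1977; Loi, 1998). The set $G$ has a finite partition into connected subanalytic $C^2$ manifolds, called strata, with the following properties. Each face, the set $KT$, and each set $\{y\in KT:\lambda_i(y)>0\}$ is a union of strata. The function $L$ has constant rank on each stratum. If points $x$ of a stratum $S'$ tend to a point $y$ of a stratum $S$, then every vector of $\ker d(L|_S)(y)$ is a limit of vectors of $\ker d(L|_{S'})(x)$.

Fix such a partition. For $y\in KT$, let $T_y$ be the tangent space of its stratum and $\Pi_y$ the orthogonal projector onto $T_y$. Let $g^\circ(x)$ be the gradient of $L$ along the face containing $x$. Since $L$ is constant on each stratum in $KT$, for every unit vector $v\in T_y$ and every $\varepsilon>0$ we have
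$$|\langle v,g^\circ(x)\rangle|\le\varepsilon|g^\circ(x)|\quad\text{for all }x\in G\text{ sufficiently near }y.\tag{3}$$
Indeed, Thom's condition gives this on the strata that are open in a face, and continuity extends it to the face.

Define the slow time by $h_k=a_kr_k$ and $\tau_k=\sum_{j<k}h_j$. Set $\theta(\tau)=\theta_k$ on $[\tau_k,\tau_{k+1})$. A *limit curve* is a locally uniform limit on $\mathbb R$ of shifts $\theta(t_j+\cdot)$ with $t_j\to\infty$.

*Proposition 1.* Under Assumptions 1–3, the following holds almost surely. Every sequence of shifts with $t_j\to\infty$ has a subsequence converging to a limit curve. Every limit curve $y$ is locally absolutely continuous, lies in $KT$, and satisfies
$$\dot y=-\Pi_y\nabla^2L(y)\,u(y)\quad\text{for almost every }\tau.\tag{4}$$

In two important cases (4) is a descent equation.

*Proposition 2.* Let Assumptions 1–3 hold. Suppose that one of the following applies, and define $\Lambda$ on $KT$ accordingly.

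(i) All constraints are affine, and $\Lambda=\langle g,u\rangle$. This equals $\sum_i\lambda_i$ wherever (a) holds.

(ii) At each Kuhn–Tucker point at most one constraint is active, with a positive multiplier, and $\Lambda=|g|$.

Let $\nabla_S\Lambda$ be the gradient of $\Lambda$ along the strata, and let $Z=\{y\in KT:\nabla_S\Lambda(y)=0\}$. Then (4) reads $\dot y=-\nabla_S\Lambda(y)$, up to a positive factor in case (ii), and $\Lambda(Z)$ is finite. Almost surely, all limit curves are constant, all limit points of $\theta_k$ belong to $Z$, and $\Lambda$ has the same value at all of them. If $Z$ is finite, $\theta_k$ converges almost surely.

Membership in $Z$ says nothing at a stratum of dimension zero. On a plateau, the next result covers those points too.

*Proposition 3.* Let Assumptions 1–3 hold with affine constraints. Suppose that $L$ is constant on the facet $F=G\cap\{s_1=0\}$, so that $g=\mu\nabla s_1$ on $F$ for a scalar function $\mu$. Almost surely, every limit point $y$ of $\theta_k$ in $F$ has $\mu(y)\ge0$ and is a Kuhn–Tucker point of the problem $\min_F\mu$.

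We now prepare the proofs. Write
$$\theta_{k+1}=\theta_k-a_k\hat g_k-\eta_k,\qquad \eta_k\in N(\theta_{k+1}),\quad|\eta_k|\le a_k|\hat g_k|.$$
As in Lemma 1 of Spall (1992), $\hat g_k=g(x_k)+O(c_k^2)+\xi_k$, where $\xi_k$ is a martingale difference with conditional fourth moment $O(c_k^{-4})$. Hence $\sum a_k^2|\hat g_k|^2<\infty$ and $\theta_{k+1}-\theta_k\to0$ almost surely. For smooth $f$,
$$f(\theta_{k+1})-f(\theta_k)=-a_k\langle\nabla f(\theta_k),\hat g_k\rangle-\langle\nabla f(\theta_{k+1}),\eta_k\rangle+O(a_k^2|\hat g_k|^2).\tag{5}$$

A *stretch* is a range of indices $m,\dots,n$ with $\tau_n-\tau_m\le1$. Sums over it run from $m$ to $n-1$. The symbol $o(1)$ refers to $m\to\infty$, uniformly in $n$. Since $h_k\ge1/(Ck)$, the $r_k$ are comparable over any slow-time interval of bounded length. On a stretch $\sum a_kc_k^2=O(r_m)$, and the martingale $\sum a_k\langle\nabla f(\theta_k),\xi_k\rangle$ converges. Thus, for each fixed $f$, almost surely
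$$f(\theta_n)-f(\theta_m)=-\sum\big[a_k\langle\nabla f(\theta_k),g(x_k)\rangle+\langle\nabla f(\theta_{k+1}),\eta_k\rangle\big]+o(1).\tag{6}$$

The first lemma supplies a weight of the kind used by Lions and Sznitman (1984). For convex $G$ one can take $\omega=1$.

*Lemma 1.* There is a smooth $\omega\ge1$ such that $\langle\nabla_\theta[\omega(\theta)|\theta-y|^2],\eta\rangle\ge0$ for all $\theta,y\in G$ and $\eta\in N(\theta)$.

*Proof.* Fix a small $r$. The function $\frac12\operatorname{dist}(\cdot,G(r))^2$ has gradient $\theta'-x$ at almost every $\theta'$, where $x$ is a nearest point of $G(r)$. If $\theta\in G$, $s_i(\theta)=0$ and $|\theta'-\theta|\le r^2$, then (1) gives
$$\langle\nabla s_i(\theta),x-\theta'\rangle=s_i(x)+O(r^2)\ge r/2.$$
Mollifying at scale $r^2$ therefore gives a smooth $\Phi\ge0$ with $\langle\nabla\Phi(\theta),\eta\rangle\ge|\eta|/C$ on $N(\theta)$. Take $\omega=\exp(2CC_0\Phi)$ and use the first inequality of (1). □

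We measure stationarity through a weighted Moreau envelope, following Davis and Drusvyatskiy (2019). For a large constant $K$, let
$$e_k=\min_{y\in G}\Big[L(y)+\tfrac K2\,\omega(\theta_k)|\theta_k-y|^2\Big].$$
Choose a minimizer $\bar\theta_k$ measurably and put $R_k=K\omega(\theta_k)(\theta_k-\bar\theta_k)$. Comparison with $y=\theta_k$ shows that $|R_k|\le C$ and $e_k=L(\theta_k)+O(|R_k|)$. Optimality gives
$$g(\bar\theta_k)=R_k+\sum_i\bar\lambda_{ki}\nabla s_i(\bar\theta_k),\qquad0\le\bar\lambda_{ki}\le C,\quad\bar\lambda_{ki}s_i(\bar\theta_k)=0.\tag{7}$$
These constants do not depend on $K$. Set
$$D_k=|R_k|^2+\sum_i\bar\lambda_{ki}s_i(\theta_k).$$

*Lemma 2.* If $K$ is large enough, then almost surely $R_k\to0$, and $\sum a_kD_k\le Cr_m$ on all sufficiently late stretches.

*Proof.* Let $\psi_k(\theta)=L(\bar\theta_k)+\frac K2\omega(\theta)|\theta-\bar\theta_k|^2$. Then $\psi_k(\theta_k)=e_k$, $\psi_k(\theta_{k+1})\ge e_{k+1}$, and $\nabla\psi_k(\theta_k)=R_k+O(|R_k|^2/K)$. By (7) and Taylor's formula,
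$$\langle\nabla\psi_k(\theta_k),g(\theta_k)\rangle=|R_k|^2+K\omega(\theta_k)\sum_i\bar\lambda_{ki}s_i(\theta_k)+O(|R_k|^2/K).$$
This is at least $\frac34D_k$ once $K$ exceeds some $K_0$. Fix $K>2K_0$.

Apply (5) to $\psi_k$. The term containing $\eta_k$ can be dropped by Lemma 1. Also $g(x_k)=g(\theta_k)+O(r_k)$, and $a_k^2/c_k^2\le Ca_kr_k^2$ because $\alpha\ge4\gamma$. Hence
$$e_{k+1}\le e_k-\tfrac12a_kD_k+Ca_kr_k^2+r_k\zeta_k.\tag{8}$$
Here $r_k\zeta_k$ is the sum of $-a_k\langle\nabla\psi_k(\theta_k),\xi_k\rangle$ and the centred part of $Ca_k^2|\hat g_k|^2$. Thus $\zeta_k$ is a martingale difference with
$$E\zeta_k^2\le Ca_k^2c_k^{-4}\,ED_k+Ca_k^4c_k^{-6}.$$

Multiply (8) by the non-increasing weights $a_k/c_k^4$, take expectations, and sum by parts. Since $e_k$ is bounded and $\sum(a_k/c_k)^2<\infty$, we obtain $\sum a_k^2c_k^{-4}ED_k<\infty$. The series $\sum a_k^4c_k^{-6}$ is also finite. So $\sum\zeta_k$ converges almost surely, and Abel summation gives, uniformly in $n>m$,
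$$e_n-e_m\le-\tfrac12\sum_{k=m}^{n-1}a_kD_k+C\sum_{k=m}^{n-1}a_kr_k^2+o(r_m).\tag{9}$$

Consider the block $B_j=\{k:j\le\tau_k<j+1\}$, and let $r$ be its largest $r_k$. We claim that, for large $j$, some $k\in B_j$ has $\operatorname{dist}(e_k,V)\le r$. By (2), (7) and $e_k=L(\bar\theta_k)+O(|R_k|^2)$,
$$\operatorname{dist}(e_k,V)^{2\vartheta}\le CD_k.$$
If the claim fails, then $D_k/r^2$ is large throughout the block. So (9) gives $e_n-e_m\le-\frac14\sum a_kD_k+r$ for $m<n$ in $B_j$.

Group the indices of $B_j$ according to the point of $V$ nearest to $e_k$ and the integer $l\ge0$ with $\operatorname{dist}(e_k,V)\in(2^lr,2^{l+1}r]$. Apply the last inequality between the first and last indices of a group. It shows that the sum of the $a_k$ over the group is at most
$$C(2^lr)^{1-2\vartheta}+a\le Cr^{1-2\vartheta}.$$
There are $O(\log(1/r))$ groups and $\vartheta<1$, so $\sum_{B_j}a_k=o(1/r)$. This contradicts $\sum_{B_j}a_kr_k\to1$ and proves the claim.

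Choose $k_j\in B_j$ and $v_j\in V$ with $|e_{k_j}-v_j|\le r$. By (9), $v_{j+1}\le v_j+Cr$. Since $V$ is finite, $v_j$ is eventually constant. Using (9) from $k_{j-1}$ to $k_{j+1}$ now gives $\sum_{B_j}a_kD_k\le Cr$, which proves the bound on stretches. Using it from $k_{j-1}$ to $k\in B_j$, and from $k$ to $k_{j+1}$, shows that $e_k$ converges.

Finally, repeat the argument with $K/2$, obtaining $e_k'$ and $R_k'$. Every late block contains an index with $|R_k|+|R_k'|\le Cr$, so $e_k$ and $e_k'$ have the same limit. Testing the definition of $e_k'$ with $y=\bar\theta_k$ gives $e_k-e_k'\ge|R_k|^2/C$. Hence $R_k\to0$. □

By (7) and Lemma 2, $\operatorname{dist}(\theta_k,KT)\to0$. With $\rho_k=|R_k|/r_k$, we also have
$$\sum h_k\rho_k^2\le C\quad\text{on late stretches.}\tag{10}$$

The total push $\sum|\eta_k|$ over a stretch can be of order $1/r_m$. The next lemma controls its net effect when strict complementarity fails.

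*Lemma 3.* Let $s_i$, $i\in I$, be finitely many affine functions with gradients $\nu_i$. Suppose that points $\theta_m,\dots,\theta_n$, vectors $z_k$ and a number $\delta>0$ satisfy
$$|\theta_{k+1}-\theta_k|\le\delta,\qquad\theta_{k+1}-\theta_k-z_k\in\operatorname{span}\{\nu_i:|s_i(\theta_k)|\le\delta\},$$
and that every sum of consecutive $z_k$ has norm at most $\delta$. Then the points have diameter at most $C\delta$, where $C$ depends only on the $\nu_i$.

*Proof.* We use induction on $|I|$, the empty case being clear. Let $C'$ serve for all proper subsets of $I$.

Suppose that $|s_i(\theta_l)|>(1+(C'+1)|\nu_i|)\delta$ for some $i$ and $l$. Take the maximal run of consecutive indices around $l$ on which $|s_i|>\delta$. There the hypothesis holds without $i$, so the run has diameter at most $C'\delta$. A point adjacent to the run would lie within $(C'+1)\delta$ of $\theta_l$, and would also have $|s_i|>\delta$. So the run is the whole sequence, and we are done.

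Otherwise all $|s_i(\theta_k)|$ are $O(\delta)$. This bounds the variation of the component in $\operatorname{span}\{\nu_i\}$. The orthogonal component moves only through the $z_k$. □

*Lemma 4.* Almost surely, every $y\in KT$ is the centre of an open ball $U$ such that, on stretches whose iterates lie in $U$,
$$|\theta_n-\theta_m|\le C\sum h_k(1+\rho_k)+o(1).\tag{11}$$
Moreover, let $H=\nabla^2L(y)$, let $v\in T_y$ be a unit vector, and let $\varepsilon>0$. If $U$ is small enough, then
$$\big|\langle v,\theta_n-\theta_m\rangle+(\tau_n-\tau_m)\langle v,Hu(y)\rangle\big|\le C\varepsilon\sum h_k(1+\rho_k)+o(1),\tag{12}$$
with $C$ independent of $\varepsilon$.

*Proof.* Put $I=I(y)$ and $I_+=\{i:\lambda_i(y)>0\}$. For small $U$ and late $k$, only constraints in $I$ take part in the projections and in (7). By linear independence, $\bar\lambda_k$ is close to $\lambda(y)$. Thus (7) and Lemma 2 give
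$$s_i(\bar\theta_k)=0,\qquad\sum a_ks_i(\theta_k)=O(r_m)=o(1),\qquad i\in I_+.\tag{13}$$

*Case (a).* Write $\nu_i=\nabla s_i$. By (7),
$$z_k:=-a_k\Big(\hat g_k-\sum_i\bar\lambda_{ki}\nu_i\Big)=-a_k\xi_k+O\big(h_k(1+\rho_k)\big).$$
The vector $\theta_{k+1}-\theta_k-z_k$ is a combination of the $\nu_i$ active at $\theta_{k+1}$ or at $\bar\theta_k$. All these constraints have slack $o(1)$ at $\theta_k$. Since $\sum a_k\xi_k$ converges, Lemma 3 gives (11).

The active set is constant on the stratum, so $v\perp\nu_i$ for $i\in I$. By (6),
$$\langle v,\theta_n-\theta_m\rangle=-\sum a_k\langle v,g(x_k)\rangle+o(1).$$
The vector $v$ is tangent to the face of $\bar\theta_k$, and $|g^\circ(\bar\theta_k)|\le|R_k|$ by (7). Hence (3) gives $|\langle v,g(\bar\theta_k)\rangle|\le\varepsilon|R_k|$. Since $x_k-\bar\theta_k=O(r_k+|R_k|)$,
$$\langle v,g(x_k)\rangle=\langle Hv,x_k-\bar\theta_k\rangle+O\big(\varepsilon(r_k+|R_k|)\big).$$

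On the stratum, $g=\sum_{I_+}\lambda_i\nu_i$. Differentiating along $v$ gives $Hv=\sum_{I_+}\lambda_i'\nu_i$, where $\lambda_i'$ is the derivative of $\lambda_i$ along $v$. By (13),
$$\langle Hv,x_k-\bar\theta_k\rangle=\sum_{I_+}\lambda_i's_i(x_k).$$

Now $x_k=\theta_k+\sum_{j\in I}\mu_j\nu_j$, where $\mu_j\ge0$ and $\mu_j=0$ if $s_j(x_k)>r_k$. If $s_i(x_k)>r_k$, condition (a) therefore gives $s_i(x_k)\le s_i(\theta_k)$. In all cases,
$$r_k\le s_i(x_k)\le r_k+s_i(\theta_k).$$
The same argument, applied to the problem defining $u$, gives
$$\langle\nu_i,u(y)\rangle=1,\qquad i\in I.\tag{14}$$
So $\sum_{I_+}\lambda_i'=\langle Hv,u(y)\rangle$. Summing over the stretch and using (13) proves (12).

*Case (b).* We may assume that $I=I_+$ is non-empty. Let $\pi$ be the nearest-point map onto the manifold $\{s_i=0,\ i\in I\}$, which is smooth near $y$. Put $\pi_k=\pi(\theta_k)$ and $d_k=|\theta_k-\pi_k|$. By (13), $d_k\le C|R_k|$ and $\sum a_kd_k=o(1)$.

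The Gram matrix $\Gamma$ of the active gradients at $y$ is positive definite. Hence there is $\beta$ with $\beta>0$ and $\Gamma\beta>0$ componentwise: minimize $\beta^T\Gamma\beta$ over the probability simplex and perturb the minimizer. Let $\sigma=\sum\beta_is_i$. On $G\cap U$, the function $\sigma$ is comparable to the distance to the manifold, and $-\langle\nabla\sigma(\theta_{k+1}),\eta_k\rangle\ge|\eta_k|/C$. Applying (6) to $\sigma^2$ gives
$$\sum d_{k+1}|\eta_k|\le Cd_n^2+C\sum a_kd_k+o(1)=o(1).$$

We have $D\pi(\theta_k)=Q_k+O(d_k)$, where $Q_k$ is the tangent projector of the manifold at $\pi_k$. Consequently $D\pi(\theta_{k+1})\eta_k=O(d_{k+1}|\eta_k|)$. Applying (6) to $\pi$, and using $d_m,d_n=o(1)$, we obtain
$$\theta_n-\theta_m=-\sum a_k\big[g^\circ(\pi_k)+Q_k\nabla^2L(\theta_k)(x_k-\theta_k)\big]+o(1).\tag{15}$$
The points $\pi_k$ and $\bar\theta_k$ lie on the same face at distance $O(|R_k|)$, so $|g^\circ(\pi_k)|\le C|R_k|$. This proves (11).

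The vectors $(x_k-\theta_k)/r_k$ are bounded. They tend to $u(y)$ along any subsequence with $\theta_k\to y$ and $d_k/r_k\to0$. Indeed, for $i\in I$ we then have $s_i(\theta_k+r_kz)/r_k\to\langle\nabla s_i(y),z\rangle$ uniformly for bounded $z$. So every cluster point satisfies the constraints defining $u(y)$. It also has norm at most $|u(y)|$, since $\theta_k+r_ktu(y)$ eventually lies in $G(r_k)$ for each $t>1$.

Thus there is $\varepsilon'>0$ such that, for small $U$ and late $k$, these vectors are within $\varepsilon$ of $u(y)$ unless $d_k>\varepsilon'r_k$. The exceptional indices occupy slow time at most $\sum a_kd_k/\varepsilon'=o(1)$. Also $|Q_kv-v|\le\varepsilon$ for small $U$. Taking the inner product of (15) with $v$ and using (3) proves (12).

We used (6) only for the coordinates, the products $s_is_j$, and one smoothly extended map $\pi$ for each face. Hence one null set serves for all $y$, $v$ and $\varepsilon$. □

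*Proof of Proposition 1.* Cover $KT$ by finitely many balls whose doubles satisfy (11). By (10), the right-hand side of (11) is at most $C\sqrt{\tau_n-\tau_m}+o(1)$. The steps tend to zero and the iterates approach $KT$. So a late iterate stays in one doubled ball for a fixed positive slow time, and the shifts are asymptotically equicontinuous. The Arzelà–Ascoli argument gives convergent subsequences, with limits in $KT$.

Let $y$ be a limit curve. By (10), we may assume that the corresponding shifts of the step function $\rho_k$ converge weakly in $L^2_{\rm loc}$ to some $\rho$. Then (11) gives
$$|y(\tau')-y(\tau)|\le C\int_\tau^{\tau'}(1+\rho),$$
so $y$ is locally absolutely continuous.

For each stratum $S$, the set $y^{-1}(S)$ has at most countably many isolated points. Hence almost every $\tau$ is a point of differentiability of $y$, a Lebesgue point of $\rho$, and a non-isolated point of some $y^{-1}(S)$. At such a time, $\dot y(\tau)\in T_{y(\tau)}$.

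Apply (12) at $y(\tau)$ over a short interval $[\tau,\tau']$ and pass to the limit along the shifts. Divide by $\tau'-\tau$, let $\tau'\downarrow\tau$, and then let $\varepsilon\downarrow0$. We obtain $\langle v,\dot y+\nabla^2L(y)u(y)\rangle=0$ for all $v\in T_{y(\tau)}$, which is (4). □

*Proof of Proposition 2.* In case (i), $u$ is constant on each stratum, so $\Pi_y\nabla^2L\,u=\nabla_S\Lambda$. Under (a), equation (14) gives $\Lambda=\sum\lambda_i$.

In case (ii), $u=g/(|g||\nabla s_i|)$ where constraint $i$ is active. There $\Pi_y\nabla^2L\,u=\nabla_S|g|/|\nabla s_i|$. On interior strata of $KT$ both $u$ and $\Lambda$ vanish.

The function $\Lambda$ is locally Lipschitz on $KT$. This is clear in case (ii). In case (i), $u$ is constant on $KT$ near a point satisfying (b). Near a point satisfying (a), that condition persists and $\lambda$ is a fixed linear function of $g$.

The subanalytic set $Z$ is a finite union of connected manifolds, each inside a stratum. The function $\Lambda$ is constant on each of them, so $\Lambda(Z)$ is finite.

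Along a limit curve, $\Lambda\circ y$ is locally absolutely continuous. At almost every time its derivative can be computed along times spent in the same stratum. By (4), the derivative is a negative multiple of $|\nabla_S\Lambda(y)|^2$. So $\Lambda\circ y$ is non-increasing. If it is constant on an interval, then $y$ is constant there and lies in $Z$.

We finish with the usual upcrossing argument (cf. Davis *et al.*, 2020). Extend $\Lambda$ continuously to $G$, and suppose that $\Lambda(\theta_k)$ does not converge. Then it crosses some interval $[b,b']$ upwards infinitely often, where $b<b'$ and $b\notin\Lambda(Z)$. Shift time to the last index of each crossing with value at most $b$, and take a limit curve $y$.

We have $\Lambda(y(0))=b$, and therefore $\Lambda\circ y\le b$ on $[0,1]$. So the chosen crossings eventually last longer than one unit of slow time, which forces $\Lambda\circ y\ge b$ on $[0,1]$. Hence $b\in\Lambda(Z)$, a contradiction.

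Thus $\Lambda(\theta_k)$ converges, and every limit curve is a constant in $Z$. Every limit point of $\theta_k$ lies on a limit curve. Finally, the set of limit points is connected because the steps vanish, so it is a single point if $Z$ is finite. □

*Proof of Proposition 3.* A limit point $y\in F$ belongs to $KT$, so $\mu(y)=\lambda_1(y)\ge0$. Near $y$ we can write $L=L(y)+s_1\tilde\mu$, where $\tilde\mu$ is analytic and equals $\mu$ on $F$.

Suppose that $\langle v,\nabla\tilde\mu(y)\rangle<0$ for some $v$ in the tangent cone of $F$ at $y$. For late iterates near $y$,
$$\langle v,g(x_k)\rangle=s_1(x_k)\langle v,\nabla\tilde\mu(x_k)\rangle\le-r_k/C.$$
Also $\langle v,\eta_k\rangle\le0$, because $N(\theta_{k+1})\subset N(y)$. By (6), $\langle v,\theta_n-\theta_m\rangle\ge(\tau_n-\tau_m)/C-o(1)$ on stretches near $y$. This is impossible, since by Proposition 2 the constant curve at $y$ is a limit curve. □

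*Remark 1.* At nondegenerate points the strata can be forgotten. Suppose that $KT$ is a manifold near $y$ and that (b) holds. Suppose also that the Hessian of the Lagrangian, restricted to the tangent space of the face, has the tangent space of $KT$ as its kernel. Then Taylor's formula gives (3) on that face for every $v$ tangent to $KT$, which is all that case (b) of Lemma 4 needs. In the setting of Proposition 2, such a $y$ can be a limit point only if it is an ordinary critical point of $\Lambda|_{KT}$.

*Remark 2.* The condition $\alpha+\gamma\le1$ cannot be dropped. Take $L=(2+w)z$ on the box $0\le z\le1$, $|w|\le1$. The Kuhn–Tucker points form the edge $z=0$, and all are global minimizers. Under Assumption 2, Proposition 3 gives $(z_k,w_k)\to(0,-1)$ almost surely.

Now let $\alpha+\gamma>1$, keep $\alpha-\gamma>\frac12$, and start at $(0,w_0)$, $|w_0|<1$, at index $k_0$. The inequality
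$$Ez_{k+1}^2\le Ez_k^2-2a_kEz_k+C(a_k/c_k)^2$$
shows that $\sum_{k\ge k_0}a_kEz_k\to0$ as $k_0\to\infty$. Before projection, the drift of $w_k$ has magnitude at most $a_k(z_k+r_k)$, and the total variance of its noise also tends to zero. So $w_k$ stays in any given neighbourhood of $w_0$ with probability tending to one.

## 3. *Illustrative examples*

We first return to the tubular reactor of Sadegh (1997), with reactions $A\to B\to C$. The concentrations satisfy
$$\dot c_A=-f_1c_A,\qquad\dot c_B=f_1c_A-f_2c_B,$$
with $c_A(0)=0.816$ and $c_B(0)=0.226$. At temperature $T$ the rates are
$$f_1=5.34\times10^{10}e^{-9000/T},\qquad f_2=0.461\times10^{18}e^{-15000/T}.$$
We widen the temperature range to $[335,420]$ and make the residence time $t_f\in[0,8]$ a ninth parameter. Each of the temperatures $T_1,\dots,T_8$ is applied for a time $t_f/8$. The loss $L=-c_B(t_f)$ is analytic and $G$ is a box, so Assumptions 1 and 3 hold.

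On the facet $t_f=0$ the reactor is bypassed and the loss is constant. There
$$\mu=\frac18\sum_{i=1}^8\phi(T_i),\qquad\phi=0.226f_2-0.816f_1.$$
The ratio $f_2/f_1$ increases with $T$, and $\phi>0$ for $T\ge409$. So every point of the facet with all $T_i\ge409$ is a local minimizer. Exact projected gradient descent started at such a point never moves.

On the other hand,
$$T^2\phi'=15000\,(0.226f_2)-9000\,(0.816f_1)$$
changes sign once, from negative to positive, at $T^*\approx395$. At that temperature $\phi=-0.4\,(0.816f_1)<0$. The only Kuhn–Tucker point of $\min_F\mu$ thus has all $T_i=T^*$, and there $\mu<0$. Under Assumption 2, Proposition 3 shows that from every starting point the algorithm almost surely has no limit point with $t_f=0$. The reason is that the measurements run the reactor for a short positive time, and so continue to sense the temperatures. No information about the rest of $KT$ was needed.

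The second example shows that (4) need not be a descent equation when constraints are curved. With coordinates $(x,y,z)$ in $\mathbb R^3$ and a small $\delta>0$, let
$$s_1=z,\qquad s_2=1-x^2-y^2-z^2-\tfrac12xz,\qquad s_3=\delta-s_1-s_2,$$
$$L=\big(2+x-y+\tfrac14xy\big)s_1+(2+y)s_2.$$
The set $G$ is a thin ring along the unit circle $M$ in the plane $z=0$. The polar angle $\varphi$ and the slacks $s_1,s_2$ are coordinates on it, so Assumption 1 holds.

Both coefficients in $L$ are positive on $G$. Off $M$, shrinking $s_1$ and $s_2$ proportionally is therefore a feasible descent direction when $\delta$ is small. Hence $KT=M$, this is the set of global minimizers, and (b) holds on it.

On $M$ the Gram matrix of $\nabla s_1,\nabla s_2$ satisfies
$$\Gamma^{-1}\binom11=\frac14\binom{4+x/2+x^2/4}{1+x/2}>0.$$
Thus $u$ is normal to $M$ and $\langle\nabla s_1,u\rangle=\langle\nabla s_2,u\rangle=1$.

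Let $t=(-y,x,0)$. Direct differentiation gives
$$\langle t,g\rangle=x(s_2-s_1)+\tfrac14(x^2+y^2)s_1.$$
Differentiate this identity along $u$ at a point of $M$. The derivative of $t$ along $u$ is parallel to $t$, hence orthogonal to $g$. We obtain $\langle t,\nabla^2L\,u\rangle=\frac14$, so (4) becomes $\dot\varphi=-\frac14$.

Under Assumption 2, Proposition 1 therefore shows that the unwrapped angle of the iterate satisfies $\varphi_k/\tau_k\to-\frac14$ almost surely. The loss tends to its minimum, but every point of $M$ is a limit point. With the customary gains, the number of revolutions grows like $k^{0.297}$. Convergence to the Kuhn–Tucker set thus cannot in general be strengthened to convergence to a point, even for polynomial data.

## 4. *Concluding remarks*

Under Assumptions 1–3, the projection that keeps the measurements feasible moves the iterate along the Kuhn–Tucker set according to (4). On a box or the standard simplex, this motion decreases the sum of the multipliers. On a smooth boundary with strict complementarity, it decreases the norm of the gradient. At a curved edge it can be a rotation.

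Three matters are left open. We have proved that limit points are critical for $\Lambda$, not that they minimize it locally. We have not treated gains with $\alpha<4\gamma$, for which the noise term in (8) exceeds the bias term. Finally, Assumption 3 excludes vanishing multipliers at points where a curved constraint is active or where constraints meet at an obtuse angle.
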